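# Adaptive Experimental Design under General Feedback: Characterizing the Regret–Inference Pareto Frontiers

Claude

*Autonomous unpublished manuscript*

## Abstract

In a series of bandit models, most recently additive combinatorial bandits, an experiment has been shown to be Pareto optimal when its estimation error times the square root of its regret is of constant order. This paper determines the trade-off for general rewards, feedback and estimands, with regret and error budgets that may vary arbitrarily across instances. We prove a theorem of the alternative: either an explicit obstruction, called a trap, rules the budgets out, or a single algorithm meets them. Its sampling rule does not depend on the estimand. For finite feedback, the two directions match up to constants and a factor $\log\log n$ in regret, which cannot be removed. For linear feedback with additive rewards, they match up to factors polynomial in $\log n$ and the number of base arms, however many super arms there are. We then classify the worst-case frontiers of semialgebraic models. They are exactly the continuous piecewise power laws $n^{-a}R^{-b}$ in the horizon $n$ and regret $R$ that have rational $a,b\ge0$ and are no faster than $n^{-1/2}$. Laws other than the square-root law already occur for additive Bernoulli rewards under full-bandit feedback.

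## 1 Introduction

An adaptive experiment should earn reward while it runs, and it should leave data from which effects can be estimated. For multi-armed bandits, Simchi-Levi and Wang (2025) showed that the best compromises between regret $\mathcal R$ and error $\mathcal E$ satisfy $\mathcal E\sqrt{\mathcal R}=\tilde\Theta(1)$. Xie, Cao and Xu (2026) carried this law to combinatorial bandits and asked how feedback shapes the frontier. Their results concern additive rewards and gaps that are linear combinations of observed means. They do not cover interacting treatments, other kinds of feedback, or other estimands. The product law also says little about which compromises are possible instance by instance.

We ask the underlying question. Given a model and an estimand, which pairs of regret and error can be attained, and by which policy? Our contributions are the following.

1. **A Necessary and Sufficient Condition.** Up to explicit factors, instance-dependent regret and error budgets can be met if and only if they admit no trap (Theorems 4.1, 4.2 and 5.1). The condition is non-asymptotic and needs no convexity or smoothness of the model class.
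2. **One Policy for All Estimands.** Up to the same factors, our policy matches every policy with the same regret budget, for every estimand and on every instance (Corollary 5.2). The estimand can therefore be chosen after the experiment.
3. **Classification of Pareto Frontiers.** The frontier of every semialgebraic model is a rational polygon in logarithmic coordinates, and we determine which polygons occur (Theorems 6.2 and 6.3). Even with binary full-bandit feedback, a frontier can be non-convex and have any number of corners and plateaus.

## 2 Related Literature

The square-root law has been extended to multinomial logit bandits (Zuo and Qin, 2025), network interference (Zhang and Wang, 2025) and combinatorial bandits (Xie et al., 2026). The most general result we know is due to Ma, Cai and Wei (2026). They give a geometric lower bound for linear functionals under Gaussian noise, and they match it in several models, including continuous action spaces. They note that the bound is not shown to be attainable in general. We obtain both directions in general for finite action sets. We do not seek their sharp dependence on the number of arms.

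For regret alone, Graves and Lai (1997) give the asymptotic instance-wise optimum, and Wagenmaker and Foster (2023) study when it can be approached in finite time. Lattimore (2015) characterizes arm-dependent regret guarantees in unstructured bandits. The decision-estimation coefficient (Foster et al., 2021, 2023) describes minimax rates for a single objective, up to logarithmic and estimation terms. Like that work, we use a reference environment that may lie outside the model. Unlike it, we treat two objectives with arbitrary instance-dependent budgets. Finite and linear partial monitoring have four possible regret rates (Bartók et al., 2014; Kirschner et al., 2020), and Lattimore (2022) finds intermediate exponents in more general games.

Several of our tools are classical. The error obstruction is a relative of the modulus of Donoho and Liu (1991) and of the constrained risk inequality of Brown and Low (1996). The estimator intersects intervals, in the manner of Lepskii (1990). Repeatedly enlarging a set of safe actions appears in Sui et al. (2015). The linear analysis uses determinant doubling and the method of mixtures (Abbasi-Yadkori et al., 2011). The iterated logarithm comes from Farrell (1964). Lemma C.1 is an elementary case of the polyhedral structure of logarithmic limit sets (Alessandrini, 2013).

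## 3 Problem Formulation

### 3.1 Models

Let $\mathcal M$ be a set of $J\ge2$ super arms and $\mathcal V_0$ a known class of instances. An instance $\nu$ assigns to each $M\in\mathcal M$ a mean reward $f_\nu(M)$ and a feedback law $P_{\nu,M}$. In round $t$, a possibly randomized policy $\pi$ selects $M(t)$ and observes an independent draw from $P_{\nu,M(t)}$. It observes nothing else, so the reward may be hidden.

An *estimand* is any function $\psi:\mathcal V_0\to\mathbb R$. Examples are base-arm gaps, super-arm gaps and the indicator of a hypothesis. With $\Delta_M(\nu)=\max_{M'}f_\nu(M')-f_\nu(M)$, the regret and error of a pair $(\pi,\hat\psi)$ are
$$\mathcal R_\nu=\mathbb E_\nu\sum_{t=1}^n\Delta_{M(t)}(\nu),\qquad \mathcal E_\nu=\mathbb E_\nu|\hat\psi-\psi(\nu)|.$$

Let the integer $r\ge1$ bound the dimension of the span of the vectors $(\Delta_M(\nu))_{M\in\mathcal M}$, $\nu\in\mathcal V_0$. One can always take $r=J$. For additive rewards $f_\nu(M)=\theta_M^\top\mu$, where $\theta_M\in\{0,1\}^d$ is the indicator of $M$, one can take $r=d+1$.

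Our lower bound needs no further assumption. Our upper bounds cover two feedback structures.

**(F) Finite feedback.** The feedback takes at most $q\ge2$ values. This includes binary base-arm outcomes with any reward function, under semi-bandit, full-bandit or cascading feedback.

**(L) Linear feedback.** Instances are points $\mu$ of a compact subset of $[0,1]^d$. The feedback $Y$ has mean $A_M\mu$, where $\|A_M\|_F^2\le d$. For all vectors $h$ and some $L\ge1$,
$$\mathbb E\,e^{\langle h,Y-A_M\mu\rangle}\le e^{\|h\|^2/2},\qquad \mathrm{KL}(P_{\mu,M},P_{\mu',M})\le L\|A_M(\mu-\mu')\|^2 .$$
This includes full-bandit and semi-bandit feedback with standard Gaussian noise. It also includes semi-bandit feedback from independent Bernoulli arms with means in $[0.1,0.9]$.

### 3.2 Pareto Optimality

A *specification* $(n,R,\varepsilon)$ consists of a horizon and two budgets $R,\varepsilon:\mathcal V_0\to[0,\infty)$. It is *achievable* if some pair with horizon $n$ satisfies $\mathcal R_\nu\le R(\nu)$ and $\mathcal E_\nu\le\varepsilon(\nu)$ for all $\nu$. The Pareto frontier consists of the minimal achievable budgets. Restricting to constant budgets gives the worst-case frontier.

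An *allocation* is a vector $T\in\mathbb Z_{\ge0}^{\mathcal M}$ of size $\sum_MT_M\le n$. For a family $Q=(Q_M)$ of feedback laws, put
$$\Delta_T(\nu)=\sum_MT_M\Delta_M(\nu),\qquad D_T(Q,\nu)=\sum_MT_M\,\mathrm{KL}(Q_M,P_{\nu,M}).$$
We use the conventions $0\cdot\infty=0$, and $x/0=\infty$ for $x\ge0$.

**Definition 3.1 (Closed State).** A *state* is a pair $(Q,W)$ with $W:\mathcal V_0\to[0,1]$. An allocation $T$ is *affordable* if
$$W(\nu)\,\Delta_T(\nu)\le R(\nu)\quad\text{for all }\nu .$$
The state is *closed* if $W(\nu)\le e^{-D_T(Q,\nu)}$ for every affordable $T$ and every $\nu$.

Think of $W(\nu)$ as the plausibility of $\nu$ when the data look like $Q$. In a closed state, nothing the learner can afford would make any instance less plausible.

**Definition 3.2 (Trap).** A *trap* for $(n,R,\varepsilon)$ is a closed state in which

- **(I)** no allocation of size $n$ is affordable, or
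- **(II)** some $\nu,\nu'$ satisfy $|\psi(\nu)-\psi(\nu')|>\dfrac{\varepsilon(\nu)}{W(\nu)}+\dfrac{\varepsilon(\nu')}{W(\nu')}$.

For an example, take two arms. Let arm 2 have gap $\Delta>0$ under $\nu$, and let $\nu'$ differ from $\nu$ only on arm 2, with divergence $I$. Set $Q=P_\nu$, $W(\nu)=1$, $W(\nu')=e^{-IR(\nu)/\Delta}$, and $W=0$ elsewhere. This state is closed. When arm 2 is optimal under $\nu'$, condition (I) gives the familiar logarithmic regret bound. When $I\approx\Delta/R(\nu)$, condition (II) gives the square-root law.

## 4 Algorithms and Theory

The algorithm collects all the information it can afford. New data lower the weights of wrong instances, which can make further allocations affordable.

> **Algorithm 1 (`SafeFill`).** Input: $n$ and $R$.
>
> 1. Run the exploration rule of Section 4.1 or 4.2. It ends in a closed state $(Q,W)$.
> 2. Choose an affordable allocation of size $n$, and repeat it for all remaining rounds.
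> 3. Given $\psi$ and $\varepsilon$, output a point $\hat\psi$ with $|\hat\psi-\psi(\nu)|\le\varepsilon(\nu)/W(\nu)$ for all $\nu$.

Only step 3 uses the estimand.

### 4.1 Finite Feedback

Let $K=\lceil\log_2n\rceil$. For $0\le k\le K$ put
$$n_k=\lceil n2^{-k}\rceil,\qquad \lambda_k=\lceil2Jq\log(2q(k+2))\rceil .$$
Each super arm has a counter $N_M$, which starts at $0$ and moves through $n_K,\dots,n_0$. The weights are $W(\nu)=e^{-D_N(Q,\nu)}$, and $Q$ is initially arbitrary.

*Exploration rule.* While some $M$ has $N_M<n$ and playing it $N_M+1$ times is affordable, move $N_M$ to its next value $n_k$. Play $M$ for $\lambda_kn_k$ rounds, and let $Q_M$ be the empirical law of this batch.

**Theorem 4.1.** Assume (F). If $(n,R,\varepsilon)$ has no trap, then `SafeFill` achieves
$$\big(8J\lambda_0\,n,\ \ 64J\lambda_K\,R,\ \ 4\varepsilon\big).$$

For fixed $J$ and $q$, the horizon and error grow by constant factors and the regret by $O(\log\log n)$. None of these factors depends on the model class, the budgets or the estimand.

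### 4.2 Linear Feedback

In combinatorial problems $J$ is exponential in $d$. Under (L) we avoid this dependence by doubling an information matrix. For a large universal constant $C_0$, put
$$K'=\lceil C_0d\log(2Ldn)\rceil,\qquad \lambda=\lceil32LK'\rceil,\qquad V_T=\sum_MT_MA_M^\top A_M .$$
Start with $V=V_0=I/(Ld)$. Let $\tilde\mu=(\lambda V)^{-1}\sum_tA_{M(t)}^\top Y_t$, and let $\hat\mu$ be a nearest point of $\mathcal V_0$ to $\tilde\mu$ in the norm $\|\cdot\|_V$. The state is
$$Q=P_{\hat\mu},\qquad W(\mu)=\exp\big(-L\|\hat\mu-\mu\|_V^2\big).$$

*Exploration rule.* While some affordable $T$ has $V_T\not\preceq V$, play $T$ a total of $\lambda$ times, add $V_T$ to $V$, and update the state.

**Theorem 4.2.** Assume (L). If $(n,R,\varepsilon)$ has no trap, then `SafeFill` achieves $(K'\lambda n,\ CK'\lambda R,\ C\varepsilon)$ for a universal constant $C$. Here $K'\lambda=O(Ld^2\log^2(2Ldn))$.

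## 5 Pareto Optimality Conditions

Section 4 shows that the absence of traps is sufficient. It is also necessary, under any feedback.

**Theorem 5.1.** Let $\kappa=2r(r+1)$. If $(n,R,\varepsilon)$ is achievable, then $(\kappa n,\ 3r\kappa^2R,\ 3\kappa\varepsilon)$ has no trap.

The proof runs the policy in the environment $Q$ until its play counts become unaffordable. Closedness bounds what it has learned by then. The instance whose budget is exceeded may depend on the sample path, but a rank argument finds one instance that works with probability at least $1/\kappa$.

Up to the stated factors, the Pareto frontier therefore consists of the minimal trap-free budgets. Combining the two directions gives a comparison that does not mention traps.

**Corollary 5.2.** Assume (F) or (L), and suppose some policy with horizon $n$ meets the regret budget $R$. Then there is one policy, with horizon $C_1n$ and regret at most $C_2R$, that has the following property. For every estimand $\psi$ and every pair $(\pi',\hat\psi')$ with horizon $n$ that meets $R$, its data admit an estimator $\hat\psi$ with
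$$\mathcal E_\nu(\hat\psi)\le C_3\,\mathcal E_\nu(\hat\psi')\quad\text{for all }\nu\in\mathcal V_0 .$$
Here $C_3=O(r^2)$. Under (F), $C_1=\mathrm{poly}(J,q)$ and $C_2=\mathrm{poly}(J,q)\log\log(16n)$. Under (L), both are $\mathrm{poly}(r,d,L)\log^2(2n)$.

The iterated logarithm is a real feature of the characterization.

**Proposition 5.3.** For every $C\ge1$ there is $c>0$ with the following property. For all large $n$, some model with $J=q=2$ has a trap-free specification $(n,R,\varepsilon)$ such that $(n',\,cR\log\log n,\,C\varepsilon)$ is not achievable for any $n'$.

## 6 Pareto Frontiers of Different Feedback Structures

We now take constant budgets and ask which laws can relate worst-case regret and error. In this section, constants may depend on the model, and tildes hide powers of $\log n$.

Call a model with finite feedback *semialgebraic* if $\mathcal V_0$ is a semialgebraic set and $P_{\nu,M}(y)$, $f_\nu(M)\in[0,1]$ and $\psi(\nu)$ are semialgebraic in $\nu$. We also require $\psi$ to be bounded and to take infinitely many values. Gap estimation with independent Bernoulli base arms is of this kind, for any known reward function and any finite-valued feedback function.

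**Definition 6.1 (Rational Polygon).** A *rational polygon* is a continuous function $\beta$ with finitely many rational breakpoints, between which $\beta(\rho)=a+b\rho$ with $a,b\in\mathbb Q_{\ge0}$.

At regret $R=n^\rho$, such a piece corresponds to error $n^{-a}R^{-b}$. The square-root law is $\beta(\rho)=\rho/2$.

**Theorem 6.2.** Every semialgebraic model has a rational number $\gamma\in[0,1]$ and a rational polygon $\beta\le1/2$ on $[0,1]$ with the following properties.

1. One plus the minimax regret is $\tilde\Theta(n^\gamma)$.
2. Let $\rho\in[\gamma,1]$ be positive. Some pair has worst-case regret $\tilde O(n^\rho)$ and worst-case error $\tilde O(n^{-\beta(\rho)})$. Every pair with worst-case regret $\tilde O(n^\rho)$ has worst-case error $\tilde\Omega(n^{-\beta(\rho)})$.

Thus the exponents $(\rho,\beta(\rho))$ are Pareto optimal exactly when $\beta(\rho')<\beta(\rho)$ for all $\rho'\in[\gamma,\rho)$. There is no further restriction on the frontier.

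**Theorem 6.3.**

(a) Every pair $(\gamma,\beta)$ allowed by Theorem 6.2 arises from a semialgebraic model.

(b) Every rational polygon on $[1/2,1]$ with $0<\beta(\rho)\le\rho/2$ is the frontier of a base-arm gap in a combinatorial bandit of the following kind. The base arms are independent Bernoulli variables with unrestricted means. The reward is binary, with a known non-additive success probability. The feedback is full-bandit.

In particular, the Pareto optimal regret exponents can form arbitrarily many disjoint intervals. Extra regret may buy nothing over one range and become useful again later.

The polygon has a simple formula when the feedback *reveals the reward*, meaning that $f_\nu(M)$ is the mean under $P_{\nu,M}$ of a known $[0,1]$-valued function. Write $H^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$.

**Proposition 6.4.** If the feedback of a semialgebraic model reveals the reward, then $\gamma\le1/2$, and for $\rho\in[1/2,1]$,
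$$n^{-\beta(\rho)}\asymp\sup\Big\{|\psi(\nu)-\psi(\nu')|:\ H^2(P_{\nu,M},P_{\nu',M})\le\frac1n+\frac{\Delta_M(\nu)}{n^\rho}\ \text{ for all }M\Big\}.$$

Corners occur even for additive rewards once a budget constraint is imposed.

**Proposition 6.5.** Take twelve independent Bernoulli base arms, three at each of the prices $1,2,3,4$. Let the super arms be the sets of four arms with total price $10$. Under additive rewards and full-bandit feedback, the gap between two base arms of different prices has $\beta(\rho)=\min\{\rho/4,\,1/6\}$ on $[1/2,1]$.

These gaps lie outside the span of the super arms, so the results of Xie et al. (2026) do not apply to them. They are identified through higher moments of the total, as link parameters are in network tomography (Xia and Tse, 2006).

**Table 1.** Worst-case error at regret $R=n^\rho$.

| Model | Frontier |
|---|---|
| Additive, linearly estimable gaps (Xie et al., 2026) | $R^{-1/2}$ |
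| Additive, full-bandit, budget of Proposition 6.5 | $\max\{R^{-1/4},n^{-1/6}\}$ |
| Non-additive, binary full-bandit | includes every rational polygon with $0<\beta\le\rho/2$ |
| Semialgebraic | exactly the rational polygons with $\beta\le1/2$ |

## 7 Conclusion

Under finite or linear feedback, traps are the only obstruction to combining low regret with accurate inference, and one sampling rule serves every estimand. The square-root law is one member of a completely described family of frontiers.

The results have limits. The comparison enlarges the horizon as well as the budgets. Under (F) the factors are polynomial in the number of super arms. We make no claim that `SafeFill` is computationally efficient, and for nonparametric continuous feedback we prove only the necessary condition.

## References

- Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
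- Alessandrini, D. (2013). Logarithmic limit sets of real semi-algebraic sets. *Adv. Geom.* 13.
- Bartók, G., Foster, D. P., Pál, D., Rakhlin, A. and Szepesvári, C. (2014). Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.* 39.
- Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
- Brown, L. and Low, M. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.
- Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- Farrell, R. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35.
- Foster, D. J., Golowich, N. and Han, Y. (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*.
- Foster, D. J., Kakade, S., Qian, J. and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
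- Graves, T. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35.
- Kirschner, J., Lattimore, T. and Krause, A. (2020). Information directed sampling for linear partial monitoring. *COLT*.
- Lattimore, T. (2015). The Pareto regret frontier for bandits. *NeurIPS*.
- Lattimore, T. (2022). Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. *COLT*.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Lepskii, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.
- Ma, W., Cai, T. T. and Wei, Y. (2026). Optimal regret–inference tradeoffs in bandits: a geometric characterization. arXiv:2612.06557.
- Simchi-Levi, D. and Wang, C. (2025). Multi-armed bandit experimental design: online decision-making and adaptive inference. *Management Science* 71.
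- Sui, Y., Gotovos, A., Burdick, J. and Krause, A. (2015). Safe exploration for optimization with Gaussian processes. *ICML*.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- Wagenmaker, A. and Foster, D. J. (2023). Instance-optimality in interactive decision making: toward a non-asymptotic theory. *COLT*.
- Xia, Y. and Tse, D. (2006). Inference of link delay in communication networks. *IEEE J. Sel. Areas Commun.* 24.
- Xie, H., Cao, J. and Xu, K. (2026). Adaptive combinatorial experimental design: Pareto optimality for decision-making and inference. *AISTATS*; arXiv:2602.24231.
- Zhang, Z. and Wang, Z. (2025). Online experimental design with estimation-regret trade-off under network interference. arXiv:2412.03727.
- Zuo, J. and Qin, H. (2025). On Pareto optimality for the multinomial logistic bandit. arXiv:2501.19277.

## A Analysis of Algorithm 1

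Suppose that step 1 ends in a closed state and that there is no trap. Step 2 is possible because (I) fails. Because (II) fails, the closed intervals in step 3 intersect pairwise. Each is bounded or equal to $\mathbb R$, so they have a common point.

Fix the true instance $\nu$, and let $Z$ be the largest value of $1/W(\nu)$ during the run. Then
$$|\hat\psi-\psi(\nu)|\le\varepsilon(\nu)Z,\qquad \Delta_T(\nu)\le R(\nu)Z\ \text{ for every }T\text{ that was ever affordable}. \tag{1}$$
For each rule it remains to prove closedness, bound $\mathbb EZ$, and count the rounds played.

### A.1 Proof of Theorem 4.1

*Closedness.* Affordability is preserved when coordinates decrease. At termination, every affordable $T$ therefore satisfies $T\le N$, and so $D_T\le D_N=\log(1/W)$.

*Concentration.* Let $\mathrm{kl}$ denote binary divergence. We have $\mathrm{KL}(\hat P,P)\le\sum_y\mathrm{kl}(\hat P(y),P(y))$, because the additional terms sum to at least $\sum_y(P(y)-\hat P(y))=0$. By Chernoff's bound, the empirical law of $s$ samples satisfies
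$$\mathbb P\big(s\,\mathrm{KL}(\hat P,P)>qx\big)\le2qe^{-x}.$$

Generate all batches in advance, with empirical laws $\hat P_{M,k}$, and put $X_M=\max_kn_k\mathrm{KL}(\hat P_{M,k},P_{\nu,M})$. For $x\ge1$,
$$\mathbb P(JX_M>x)\le\sum_{k\ge0}2q\,(2q(k+2))^{-2x}\le4^{1-2x}.$$
By convexity, $Z\le\exp(\sum_MX_M)\le J^{-1}\sum_Me^{JX_M}$. Hence
$$\mathbb EZ\le e+\int_1^\infty e^x4^{1-2x}\,dx\le4 .$$

*Counting.* We have $n_k\le2n2^{-k}$ and $\lambda_k\le(k+1)\lambda_0$. So step 1 uses at most $J\sum_k\lambda_kn_k\le8J\lambda_0n$ rounds.

Suppose the last move of $M$ takes its counter from $N'$ to $N_M$. Then $N_M\le2(N'+1)$, and (1) gives $N_M\Delta_M(\nu)\le2R(\nu)Z$. Step 1 plays $M$ at most $4\lambda_KN_M$ times. Its regret is therefore at most $8J\lambda_KR(\nu)Z$.

Step 2 uses at most $8J\lambda_0$ repetitions, each costing at most $R(\nu)Z$. Taking expectations proves the theorem. ∎

### A.2 Proof of Theorem 4.2

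*Counting.* If $V_T\not\preceq V$, then $\det(V+V_T)\ge2\det V$. Also $\operatorname{tr}V_T\le nd$. After $s$ steps,
$$2^s\le\frac{\det V}{\det V_0}\le(1+Ldsn)^d .$$
For $C_0$ large, $(1+LdK'n)^d<2^{K'}$. So there are fewer than $K'$ steps, and $\log(\det V/\det V_0)\le K'$ throughout. Steps 1 and 2 of the algorithm each play at most $K'\lambda$ affordable allocations.

*Closedness.* At termination, every affordable $T$ has $V_T\preceq V$. Thus
$$D_T(Q,\mu)\le L\|\hat\mu-\mu\|_{V_T}^2\le\log(1/W(\mu)).$$

*Concentration.* Let $\mu$ be the true instance and $\xi=\sum_tA_{M(t)}^\top(Y_t-A_{M(t)}\mu)$. For each $h$, the process $\exp(\langle h,\xi\rangle-\frac12\sum_t\|A_{M(t)}h\|^2)$ is a supermartingale. Average over $h\sim\mathcal N(0,(\lambda V_0)^{-1})$ and apply Ville's inequality. With probability at least $1-e^{-x}$, every update satisfies $\|\xi\|^2_{(\lambda V)^{-1}}\le2x+K'$.

We have $\tilde\mu-\mu=(\lambda V)^{-1}\xi-V^{-1}V_0\mu$ and $\|\hat\mu-\mu\|_V\le2\|\tilde\mu-\mu\|_V$. Since $\|\mu\|_{V_0}^2\le1/L$,
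$$\log Z\le\frac{8L(2x+K')}{\lambda}+8\le\frac x2+9$$
on this event. So $\mathbb EZ\le2e^9$, and (1) completes the proof. ∎

## B Analysis of Pareto Optimality

We use a standard change of measure. If $\mathbb Q(A)\ge p>0$, then
$$\mathbb P(A)\ge\frac p3\exp\Big(-\frac{\mathrm{KL}(\mathbb Q,\mathbb P)}p\Big). \tag{2}$$
Indeed, let $p_0=\mathbb Q(A)$. Data processing and $(1-p_0)\log(1-p_0)\ge-p_0$ give $\mathrm{KL}(\mathbb Q,\mathbb P)\ge p_0\log\big(p_0/(e\,\mathbb P(A))\big)$.

### B.1 Proof of Theorem 5.1

Let $(\pi,\hat\psi)$ achieve $(n,R,\varepsilon)$, and suppose $(Q,W)$ is a trap for $(\kappa n,3r\kappa^2R,3\kappa\varepsilon)$. Affordability below refers to the latter specification.

Let $T(t)$ be the play counts after $t$ rounds. Let $\tau$ be the first round in which $\kappa T(\tau)$ is unaffordable, with $\tau=\infty$ if there is none. Stop the experiment after $M(\tau)$ is chosen and before its feedback arrives. If $\tau=\infty$, run it to the end and record $\hat\psi$.

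Let $\mathbb Q$ and $\mathbb P_\nu$ be the laws of the stopped history under $Q$ and $\nu$. The counts of observed feedback, multiplied by $\kappa$, form an affordable allocation. The chain rule and closedness give $\mathrm{KL}(\mathbb Q,\mathbb P_\nu)\le\kappa^{-1}\log(1/W(\nu))$. By (2),
$$\mathbb Q(A)\ge\frac1\kappa\quad\Longrightarrow\quad\mathbb P_\nu(A)\ge\frac{W(\nu)}{3\kappa}\quad\text{for all }\nu. \tag{3}$$

*Case 1: $\mathbb Q(\tau\le n)\ge1/2$.* For each possible value $T$ of $T(\tau)$, choose $\nu_T$ with
$$W(\nu_T)\,\kappa\,\Delta_T(\nu_T)>3r\kappa^2R(\nu_T).$$
Draw $T_0,\dots,T_r$ independently from the law of $T(\tau)$ under $\mathbb Q(\cdot\mid\tau\le n)$. Consider the matrix with entries
$$G_{ij}=\Delta_{T_j}(\nu_{T_i})/\Delta_{T_i}(\nu_{T_i}).$$
It is nonnegative, has unit diagonal, has order $r+1$, and has rank at most $r$. A strictly diagonally dominant matrix is invertible, so some off-diagonal entry is at least $1/r$. By symmetry, $G_{01}\ge1/r$ with probability at least $1/(r(r+1))$.

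Hence there is a fixed $T$, with $\nu=\nu_T$, for which the event
$$A=\{\tau\le n,\ \Delta_{T(\tau)}(\nu)\ge\Delta_T(\nu)/r\}$$
has $\mathbb Q(A)\ge1/\kappa$. By (3),
$$\mathcal R_\nu\ge\frac{W(\nu)\Delta_T(\nu)}{3r\kappa}>R(\nu),$$
which is a contradiction.

*Case 2: $\mathbb Q(\tau=\infty)>1/2$.* On this event $\kappa T(n)$ is affordable and has size $\kappa n$. So the trap satisfies (II). There are then $\nu,\nu'$ and a number $z$ with
$$\psi(\nu)+\frac{3\kappa\varepsilon(\nu)}{W(\nu)}<z<\psi(\nu')-\frac{3\kappa\varepsilon(\nu')}{W(\nu')}.$$
One of the events $\{\tau=\infty,\hat\psi\ge z\}$ and $\{\tau=\infty,\hat\psi<z\}$ has $\mathbb Q$-probability at least $1/4\ge1/\kappa$. By (3), the first would give $\mathcal E_\nu>\varepsilon(\nu)$, and the second would give $\mathcal E_{\nu'}>\varepsilon(\nu')$. Both are contradictions. ∎

### B.2 Proof of Corollary 5.2

Take $r\le J$, and run steps 1 and 2 of `SafeFill` with inputs $\kappa n$ and $3r\kappa^2R$. Given $(\pi',\hat\psi')$, put $\varepsilon(\nu)=\mathcal E_\nu(\hat\psi')$. By Theorem 5.1, $(\kappa n,3r\kappa^2R,3\kappa\varepsilon)$ has no trap. Now apply Theorem 4.1 or 4.2. An infinite value of $\varepsilon(\nu)$ imposes no constraint and affects none of these proofs. ∎

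### B.3 Proof of Proposition 5.3

There are two actions. *Idle* has gap $0$ and constant feedback. *Probe* has gap $1$ and shows a coin with mean $1/2+\delta$. The instances are $\delta=0$ and $\delta=2^{-k}$ for $2\le k\le\frac14\log_2n$. The estimand is $\psi=\mathbb I\{\delta>0\}$. Choose $a\ge1$ with $Ce^{1-a}\le1/8$, and set
$$\varepsilon\equiv e^{1-a},\qquad R(0)=n,\qquad R(\delta)=a/\delta^2\ \text{ for }\delta>0.$$

*There is no trap.* Idling is affordable, so (I) fails. In a closed state, let $N$ be the largest affordable number of probes. Closedness and Pinsker's inequality give $W(0)W(\delta)\le e^{-N\delta^2}$.

If $N=n$, then $\min\{W(0),W(\delta)\}\le e^{-\sqrt n/2}\le\varepsilon$ for every $\delta>0$ and large $n$. If $N<n$, then some $\delta>0$ has $x:=(N+1)\delta^2>a/W(\delta)\ge a$. It follows that $W(0)\le e^{1-x}x/a\le\varepsilon$. In both cases (II) fails.

*Lower bound.* Suppose a pair has error at most $1/8$ on every instance. Suppose its number of probes $N$ satisfies $\mathbb E_\delta N\le A/\delta^2$ for all $\delta>0$, with $A\ge1$. Then $\mathbb P_\delta(\hat\psi\ge\frac12)\ge\frac34$ and $\mathbb P_0(\hat\psi\ge\frac12)\le\frac14$. Pinsker's inequality, applied to the first $\lfloor1/(128\delta^2)\rfloor$ coins, gives
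$$\mathbb P_\delta\big(N\delta^2\le\tfrac1{128},\ \hat\psi\ge\tfrac12\big)\le\tfrac38 .$$
With Markov's inequality, the event $\{1/128<N\delta^2\le4A\}$ has $\mathbb P_\delta$-probability at least $1/8$.

This event depends on at most $4A/\delta^2$ coins, so by (2) it has $\mathbb P_0$-probability at least $e^{-128A}/24$. Each value of $N$ belongs to $O(\log2A)$ of these events, and there are $\Theta(\log n)$ of them. Hence $A=\Omega(\log\log n)$. ∎

## C Analysis of Pareto Frontiers

### C.1 Proof of Theorem 6.2

**Lemma C.1.** Let $\omega:[1,\infty)^2\to(0,\infty)$ be semialgebraic and nonincreasing in each variable. Then $\omega(e^u,e^v)\asymp e^{-B(u,v)}$ whenever $u$ and $v$ exceed a constant. Here $B$ is continuous, and on each of finitely many sectors with rational boundary rays it has the form $au+bv$ with $a,b\in\mathbb Q_{\ge0}$.

*Proof.* If a nonzero polynomial vanishes at a point with positive coordinates, its two largest monomials there are within a constant factor of each other. In logarithmic coordinates, such points lie within bounded distance of finitely many rational hyperplanes through the origin.

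Apply this to a polynomial that vanishes on the graph of $\omega$, and to one that vanishes at its discontinuities. We obtain finitely many rational lines and rational linear forms with the following property. Outside strips of fixed width around the lines, $w(u,v)=-\log\omega(e^u,e^v)$ is continuous and within a constant $C$ of one of the forms.

Add the axes and the lines on which two distinct forms agree. Widen the strips so that distinct forms differ by more than $2C$ outside them. What remains of each sector is convex, so by continuity a single form serves throughout it. Its coefficients are nonnegative because $w$ is nondecreasing.

Now take a point far from the origin in the strip around an interior ray. Let $\ell_+$ and $\ell_-$ be the forms above and below the ray. Bounded horizontal moves and monotonicity give $\ell_+-O(1)\le w\le\ell_-+O(1)$. Bounded vertical moves give the same inequalities with the forms exchanged. So the forms agree on the ray and the estimate holds in the strip. On bounded sets, $w$ is bounded by monotonicity. ∎

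Rescale so that $\psi\in[0,1]$, and let $c_0=1/(16J^3)$. For real $n,R\ge1$ and a real vector $N\in[0,n]^{\mathcal M}$, put
$$S(Q,N)=\{\nu:\ N_MH^2(Q_M,P_{\nu,M})\le c_0\text{ for all }M\}.$$
Call $M$ *blocked* if $(N_M+1)\Delta_M(\nu)>R$ for some $\nu\in S(Q,N)$. Call $(Q,N)$ a *stall* for $(n,R)$ if every $M$ with $N_M<n$ is blocked. With empty suprema equal to zero, define
$$g(n)=\sup_{Q,N}\ \min_M\ \sup_{\nu\in S(Q,N)}(N_M+1)\Delta_M(\nu),\qquad \omega(n,R)=\sup_{\text{stalls}}\ \operatorname{diam}\psi(S(Q,N)).$$

Both functions are semialgebraic. Since $g$ is nondecreasing and at most $n+1$, we have $1+g(n)\asymp n^\gamma$ for a rational $\gamma\in[0,1]$. The function $\omega$ is nonincreasing in $R$. It is also nonincreasing in $n$, because truncating a stall at a smaller horizon gives a stall with a larger set $S$.

The range of $\psi$ contains an interval. On a subinterval there is a curve $\nu(x)$ with $\psi(\nu(x))=x$ along which every $\sqrt{P_{\nu(x),M}(y)}$ is Lipschitz. Taking $N\equiv n$ shows that $\omega\gtrsim n^{-1/2}$. So Lemma C.1 applies, and $\beta(\rho)=B(1,\rho)$ is a rational polygon with $\beta\le1/2$.

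*Lower bounds.* Let $(Q,N)$ be a stall for $(n,R)$, and let a pair with horizon $n$ have worst-case regret at most $R/(8J)$. Feed it from a table containing $\lfloor N_M\rfloor$ samples of each $M$. For $\nu\in S(Q,N)$, the laws of the table under $Q$ and $\nu$ are within total variation $\sqrt{Jc_0}=1/(4J)$.

Let $A_M$ be the event that the first request beyond the table is for $M$. This requires $N_M<n$, so $M$ is blocked by some $\nu$. On $A_M$ the regret under $\nu$ exceeds $R/2$. Hence $\mathbb P_\nu(A_M)\le1/(4J)$ and $\mathbb Q(A_M)\le1/(2J)$. The table therefore suffices with $\mathbb Q$-probability at least $1/2$.

In particular $\sum_MN_M\ge n$. If $R<g(n/(2J))$, there is a stall that violates this. So one plus the minimax regret is $\Omega(n^\gamma)$.

Next take $\nu,\nu'\in S(Q,N)$. Split the event that the table suffices according to the side of $(\psi(\nu)+\psi(\nu'))/2$ on which $\hat\psi$ falls. One part has probability at least $1/8$ under both instances. So the worst-case error is at least $\omega(n,R)/16$. By Lemma C.1, this is the claimed lower bound.

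*Upper bounds.* Let $\rho\ge\gamma$, and choose $C\ge1$ with $g(n)\le Cn^\rho$. Put
$$n_1=\Big\lfloor\frac n{8J\lambda_0}\Big\rfloor,\quad \Lambda=\frac{\log n_1}{c_0},\quad R_1=\Lambda Cn^\rho,\quad \varepsilon_1=\omega\Big(\frac{n_1}\Lambda,\frac{R_1}\Lambda\Big)+\frac1{n_1}.$$
Suppose $(Q,W)$ is a trap for $(n_1,R_1,\varepsilon_1)$. Let $N_M$ be the largest affordable number of plays of $M$ alone. By closedness and $H^2\le\mathrm{KL}$, every $\nu$ with $W(\nu)\ge1/n_1$ lies in $S(Q,N/\Lambda)$.

If $N_M<n_1$, then some $\nu$ has $W(\nu)(N_M+1)\Delta_M(\nu)>R_1$, which forces $W(\nu)\ge1/n_1$. Thus $(Q,N/\Lambda)$ is a stall for $(n_1/\Lambda,R_1/\Lambda)$.

Under (I), every $N_M<n_1$, so $g(n)>R_1/\Lambda$, which is false. Under (II), both instances have weight at least $\varepsilon_1\ge1/n_1$, so $\omega(n_1/\Lambda,R_1/\Lambda)>\varepsilon_1$, which is also false. There is therefore no trap. Theorem 4.1 and Lemma C.1 give the upper bounds, since the $O(1)$ unused rounds cost $O(1)$. ∎

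### C.2 Proof of Proposition 6.4

Write $\omega_2(n,R)$ for the supremum in the statement, with $R$ in place of $n^\rho$.

Put $c=c_0/2$. Given $\nu$, the choice $Q=P_\nu$ and $N_M=\min\{cn,\,cR/\Delta_M(\nu)\}$ is a stall for $(cn,cR)$. Its set $S$ contains every $\nu'$ allowed in $\omega_2$. Thus $\omega_2(n,R)\le\omega(cn,cR)$.

Conversely, fix $(Q,N)$ and $\nu\in S=S(Q,N)$, and put $h_M=2/\sqrt{N_M+1}$. For every $\nu'\in S$,
$$|f_\nu(M)-f_{\nu'}(M)|\le H(P_{\nu,M},P_{\nu',M})\le h_M .$$
Let $U=\max_M(h_M-\Delta_M(\nu))$, attained at $M'$. Then
$$\Delta_M(\nu')\le\Delta_M(\nu)+h_M+U .$$
For $M=M'$ the right side is $2h_{M'}$, so $(N_{M'}+1)\Delta_{M'}(\nu')\le4\sqrt{N_{M'}+1}$. This proves $g(n)\le4\sqrt{n+1}$, and hence $\gamma\le1/2$.

Now let $R\ge\sqrt n$, and let $(Q,N)$ be a stall for $(4n,32R)$. Then $M'$ is not blocked, so $N_{M'}=4n$ and $U\le h_{M'}\le h_M$ for all $M$. If $N_M=4n$, then $h_M^2\le1/n$. Otherwise $M$ is blocked, and
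$$8Rh_M^2<\Delta_M(\nu)+2h_M\le\Delta_M(\nu)+4Rh_M^2 .$$
In both cases $h_M^2\le1/n+\Delta_M(\nu)/R$. So $\omega(4n,32R)\le\omega_2(n,R)$, and Lemma C.1 completes the proof. ∎

### C.3 Proof of Theorem 6.3

Let $\rho_0<\dots<\rho_\ell=1$ be the endpoints and breakpoints of $\beta$, and put $\beta_i=\beta(\rho_i)$. Choose a positive integer $k$ such that all $k\rho_i$ and $2k\beta_i$ are integers. For $s\in(0,1]^{\ell+1}$ define
$$F=\prod_is_i^{k},\qquad G=\prod_is_i^{k\rho_i},\qquad \phi=\prod_is_i^{2k\beta_i}.$$
Let $\Sigma$ be the set of $s$ whose coordinates equal $1$ outside some adjacent pair.

**Lemma C.2.** Fix $\rho\in[\rho_0,1]$.

(i) Some $s\in\Sigma$ has $F=n^{-1/2}$, $G=n^{-\rho/2}$ and $\phi=n^{-\beta(\rho)}$.

(ii) Let the coordinates of $s$ be at least $1/2$ outside an adjacent pair, and let $\zeta\in(0,1]$. Assume either that $\zeta=1$ or that $\beta(\rho')\le\rho'/2$ for all $\rho'$. If $F\zeta\lesssim n^{-1/2}$ and $G\zeta\lesssim n^{-\rho/2}$, then $\phi\zeta\lesssim n^{-\beta(\rho)}$.

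*Proof.* For (i), write $\rho=\vartheta\rho_i+(1-\vartheta)\rho_{i+1}$ with $\vartheta\in[0,1]$. Take $s_i=n^{-\vartheta/(2k)}$ and $s_{i+1}=n^{-(1-\vartheta)/(2k)}$.

For (ii), define $B(u,v)=u\beta(v/u)$ on the convex cone $\rho_0u\le v\le u$. Its pieces $au+bv$ have nonnegative coefficients. Let the adjacent pair be $\{i,i+1\}$, and put
$$p=\sum_{j\in\{i,i+1\}}2k\log(1/s_j)\,(1,\rho_j),\qquad c=2\log(1/\zeta).$$
Linearity on one sector gives $\phi\le e^{-B(p)}$. The hypotheses say that $p+(c,c)\ge(1,\rho)\log n-O(1)$ coordinatewise. So $B(p+(c,c))\ge\beta(\rho)\log n-O(1)$.

Either $c=0$, or every piece satisfies $(a+b)\rho'\le a+b\rho'\le\rho'/2$ at some $\rho'\in(0,1]$. In both cases $B(p+(c,c))\le B(p)+c/2$, which proves (ii). ∎

*Part (a).* Use two actions, and take the union of two classes with disjoint feedback alphabets. The first observation reveals the class, so the classes can be analyzed separately.

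The first class consists of $(s,y)\in\Sigma\times\{0,1\}$, with $\psi=s_0+\phi y$. Action 1 has gap $0$. It shows independent coins with means $\frac14+\frac12s_i$, for each $i$, and $\frac14+\frac12Fy$. Action 2 has gap $1$ and shows a coin with mean $\frac14+\frac12Gy$.

A stall for $(n,n^\rho)$ with $S\ne\emptyset$ has $N_1=n$ and $N_2\ge n^\rho-1$. If two instances in $S$ have the same $y$, their estimands differ by $O(n^{-1/2})$. Otherwise Lemma C.2(ii) with $\zeta=1$ bounds the difference by $O(n^{-\beta(\rho)})$. The instances $(s,0)$ and $(s,1)$, with $s$ from (i), attain this order in a stall for $(cn,cn^\rho)$ when $c$ is small. So this class has frontier $\beta$ and zero minimax regret.

The second class consists of $(\sigma,\delta)\in\{1,2\}\times(0,\frac14]$, with $\psi=0$. Both actions show a coin with mean $\frac12+(-1)^\sigma\delta$. Action $\sigma$ is optimal, and the other has gap $\delta^{2-2\gamma}$.

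The minimum in the definition of $g$ is positive only if $S$ contains both values of $\sigma$. This forces $\delta\lesssim(N_M+1)^{-1/2}$ throughout $S$, for both $M$. Hence $g(n)\lesssim n^\gamma$. The choice $N\equiv n$ and $\delta\asymp n^{-1/2}$ attains this order, so the regret exponent is $\gamma$.

*Part (b).* Take base arms with means $x$, $x_0$, $y$ and $s_{ij}$, for $0\le i\le\ell$ and $1\le j\le k$. In $F$, $G$ and $\phi$, replace each power $s_i^a$ by $s_{i1}\cdots s_{ia}$.

Any multi-affine function $f:[0,1]^d\to[0,1]$ is a mean reward: pay $1$ with probability $f(w)$, where $w$ is the vector of Bernoulli outcomes. The corresponding super arm consists of the base arms that appear in $f$. Inert base arms can be added to make the super arms distinct and of equal size.

Use one super arm with mean $\frac34+\frac18Fy$. Use one with mean $\frac14+\frac18p$ for each $p$ in the list
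$$x_0,\quad s_{ij},\quad x-\phi y,\quad Gy,\quad (s_{ij}-s_{i1})y,\quad (1-s_{i1})(1-s_{i'1})y\ \ \text{ for }|i-i'|\ge2 .$$
The estimand is $x-x_0$. Put $\eta=n^{-\rho/2}$. By Proposition 6.4, we must find the largest change in $x-x_0$ between two instances for which $Fy$ changes by $O(n^{-1/2})$ and every listed $p$ changes by $O(\eta)$.

For the lower bound, set $s_{ij}=s_i$ with $s$ from Lemma C.2(i), and set $x=\phi y$. Compare $y=0$ with a small constant $y$. The estimand changes by order $n^{-\beta(\rho)}$.

For the upper bound, let $\zeta=|y-y'|$. The constraints show that the estimand changes by at most $\phi\zeta+O(\eta)$, and that
$$G\zeta,\qquad |s_{ij}-s_{i1}|\zeta,\qquad (1-s_{i1})(1-s_{i'1})\zeta\quad(|i-i'|\ge2)$$
are all $O(\eta)$. Since $\eta\le n^{-\beta(\rho)}$, we may assume $\phi\zeta\ge C_1\eta$ for a large constant $C_1$.

Each $s_{i1}$ is a factor of $\phi$, because $\beta_i>0$. So $s_{i1}\ge C_1\eta/\zeta$, which has three consequences:

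- $s_{ij}\asymp s_{i1}$ for all $i,j$.
- The indices with $s_{i1}<1/2$ lie in one adjacent pair.
- Each $s_{ij}$ changes by a factor $1+O(\zeta/C_1)$, so $|F-F'|\le F\zeta/2$.

The last point and the constraint on $Fy$ give $F\zeta\lesssim n^{-1/2}$. Lemma C.2(ii), applied to $(s_{i1})_i$, now gives $\phi\zeta\lesssim n^{-\beta(\rho)}$. ∎

### C.4 Proof of Proposition 6.5

Divide the rewards by $4$. Put $b_i=2\,\mathrm{price}_i-5\in\{\pm1,\pm3\}$, so that the super arms are the 4-sets with $\theta_M^\top b=0$. Products and powers of vectors below are coordinatewise.

Exchanging arms of equal price shows that a vector orthogonal to all $\theta_M$ is constant on each price class. The super arms of types $(1,1,-1,-1)$, $(3,3,-3,-3)$ and $(3,-1,-1,-1)$ then show that it is a multiple of $b$.

By Newton's identities, the law of the total on $M$ and the power sums $\theta_M^\top\mu^j$, $j\le4$, are polynomial functions of each other. We apply Proposition 6.4 with $R=n^\rho$.

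*Upper bound.* For an admissible pair $\mu,\mu'$, put
$$\eta^2=\frac1n+\max_M\frac{\Delta_M(\mu)}R,\qquad h=\frac{\mu-\mu'}2,\qquad z=\frac{\mu+\mu'}2 .$$
For $j\le3$, the vector $\mu^j-\mu'^j$ is within $O(\eta)$ of a multiple of $b$. The case $j=1$ gives $h=\delta b+O(\eta)$ with $\delta=O(1)$. We may assume $\delta\ne0$, since $\eta\lesssim R^{-1/2}$.

The case $j=2$ concerns $4hz$, and gives $z=z_1\mathbf 1+O(\eta/|\delta|)$. All super-arm gaps under $\mu$ are therefore $O(\eta/|\delta|)$. By the definition of $\eta$,
$$\eta\lesssim n^{-1/2}+\frac1{|\delta|R}.$$
Finally,
$$(\mu-z_1\mathbf 1)^3-(\mu'-z_1\mathbf 1)^3=2h^3+6h(z-z_1\mathbf 1)^2=2\delta^3b^3+O(\eta).$$
The left side sums to $O(\eta)$ over any super arm. Summing over one of type $(3,-1,-1,-1)$ gives $|\delta|^3\lesssim\eta$. Hence $|\delta|\lesssim n^{-1/6}+R^{-1/4}$.

*Lower bound.* Near $\frac12\mathbf 1$, Hellinger distances are at most a constant times the differences of the power sums. For $\mu,\mu'=\frac12\mathbf 1\pm\delta b$, these differences are $O(\delta^3)$. So $\delta\asymp n^{-1/6}$ is admissible.

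Now let $M_0$ have type $(1,1,-1,-1)$, and take $\mu,\mu'=\frac12\mathbf 1+\delta^2\theta_{M_0}\pm\delta b$. The two laws on $M_0$ coincide. Every other $M$ has gap at least $\delta^2/4$ and squared Hellinger distance $O(\delta^6)$. So $\delta\asymp R^{-1/4}$ is admissible.

In both constructions, the gap between arms of different prices changes by order $\delta$. ∎

## D Existing Technical Results

We use the following probabilistic facts; see Lattimore and Szepesvári (2020) for background.

- **Chernoff's bound.** The mean $\hat p$ of $s$ Bernoulli$(p)$ samples satisfies $\mathbb P(s\,\mathrm{kl}(\hat p,p)>x)\le2e^{-x}$.
- **Ville's inequality.** A nonnegative supermartingale started at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.
- **Chain rule.** For a fixed policy, the divergence between the laws of a stopped history under $Q$ and $\nu$ is $\mathbb E_QD_T(Q,\nu)$, where $T$ counts the observations made.
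- **Distances.** We have $\mathrm{TV}\le H$, $H^2\le\mathrm{KL}$ and $2\,\mathrm{TV}^2\le\mathrm{KL}$. Also, $H^2$ is subadditive over products.

We also use standard semialgebraic geometry (Bochnak et al., 1998; van den Dries, 1998).

- Sets and functions defined from semialgebraic data by first-order formulas are semialgebraic. Semialgebraic surjections have semialgebraic sections.
- A semialgebraic function of one variable is piecewise $C^1$. At infinity it is eventually zero or asymptotic to $cx^\gamma$ with $c\ne0$ and $\gamma$ rational.
- The graph of a semialgebraic function on a quadrant lies in the zero set of a nonzero polynomial. So does its set of discontinuities.
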